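\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Ldim}{Ldim}

\title{One induction on Littlestone dimension\\ for query learning and for compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{CFR} that a finite class of Littlestone dimension $d$ can be learned from random counterexamples with at most $2d$ equivalence queries in expectation. After a change of labels, the learner tries the concepts from lightest to heaviest until it sees a positive example, and then recurses. The same induction sharpens their other two results. For countable classes with a random target it gives $2d$ queries in place of $\tilde O(d)$, and for $d$-compression it gives two reconstruction functions in place of $d+1$.
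\end{abstract}

\section{Introduction}

In learning by equivalence queries, a teacher holds a target $B$ from a known class $\mc C$ of subsets of a set $X$. The learner proposes a concept $A\in\mc C$ and is either told \emph{yes} or shown a point at which $A$ and $B$ differ. An unhelpful teacher can make this very slow. If $\mc C$ consists of singletons, for example, each answer need only rule out the concept just proposed.

\citet{AD} showed that matters improve when the counterexample is drawn from a known distribution $\mu$, conditioned on the symmetric difference $A\sd B$. Then $\log_2|\mc C|$ queries suffice on average. \citet{CFR} obtained the bound $2\Ldim(\mc C)$, which does not depend on the size of the class. We regard this as their main theorem. Both papers find a good query by excluding certain cycles from a weighted graph on the concepts.

Two later works avoid the graph. \citet{Bhatia} queries the concept nearest to the majority vote and obtains $O(\log|\mc C|)$. The closest work to ours, and the simplest earlier proof we know, is that of \citet[Section 3.1.1]{BLMMN}. Alongside a minimax argument for more general teachers, they give a deterministic learner. In every round it scores each remaining concept by the probability that its label at a random point preserves the dimension of the remaining class, and it queries a concept of highest score. Splitting the scores of the query and the target according to whether the two agree, they show that the dimension drops with probability at least $1/2$. They state the bound as $O(\Ldim(\mc C))$, but their argument gives the constant $2$.

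Our proof also compares an extremal concept with the target, an idea that belongs to these two works. The simplification is to remove the dimension from that comparison. What remains is two separate facts:
\begin{itemize}
\item In \emph{any} finite class, trying the concepts in order of increasing measure produces the target, or a point of the target, within two queries on average.
\item After a change of labels, knowing any one point of the target lowers the dimension. This is the observation behind the Standard Optimal Algorithm of \citet{Littlestone}.
\end{itemize}
No score has to be defined or decomposed, and the learner need not track the concepts consistent with its answers: it discards negative counterexamples. The one inequality used is that $\mu(A)\le\mu(B)$ implies $\mu(A\setminus B)\le\mu(B\setminus A)$.

In Section~\ref{finite} we give this proof, and then recover the statements of \citet{CFR} about their graph and their particular algorithm. In Section~\ref{countable} we treat countable classes with a random target. There we improve their bound of $\tilde O(d)$ to $2d$ and show that the constant is optimal. In Section~\ref{compression} we apply the same induction to compression schemes. No earlier result is used without proof.

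\section{Random counterexamples and normal classes}\label{finite}

In this section $\mc C$ is a nonempty finite class of measurable subsets of a probability space $(X,\mu)$. So that the teacher's distribution is defined, distinct concepts are assumed to differ on a set of positive measure. The learner finishes by naming the target, and must be right. We count all its queries, including one answered \emph{yes}.\footnote{If the learner must also submit a target that it already knows, add one to each bound. This is necessary even for a class with one member.}

Write $\mc C_{x=1}$ for the concepts containing $x$ and $\mc C_{x=0}$ for the others. Littlestone dimension is defined recursively. Every nonempty class has $\Ldim\ge0$, and $\Ldim(\mc C)\ge k+1$ if and only if, for some $x$, both $\mc C_{x=0}$ and $\mc C_{x=1}$ have $\Ldim\ge k$. We put $\Ldim(\emptyset)=-1$. The classes of dimension $0$ are those with one member.

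To \emph{flip} a class along $F\subseteq X$ is to replace every concept $A$ by $A\sd F$. This only exchanges the names of the two labels on $F$. It preserves symmetric differences and the dimension of every subclass, so it does not change the learning problem.

\begin{defn}
A class $\mc C$ is \emph{normal} if $\Ldim(\mc C_{x=1})<\Ldim(\mc C)$ for every $x\in X$.
\end{defn}

\begin{lem}\label{flip}
Every nonempty class of finite Littlestone dimension can be flipped to a normal class.
\end{lem}
\begin{proof}
Flip along $\{x:\Ldim(\mc C_{x=1})=\Ldim(\mc C)\}$. At each of these points $\mc C_{x=0}$ has smaller dimension than $\mc C$, by the definition of $\Ldim$.
\end{proof}

\subsection{The lightest-first algorithm}

If $\mc C$ has one member, name it. Otherwise flip $\mc C$ to make it normal, and list its members in order of increasing measure, breaking ties arbitrarily. Query them in this order until the answer is \emph{yes} or a point $x$ of the target. We call this a \emph{pass}. In the second case, start again with the class $\mc C_{x=1}$.

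\begin{thm}[{\citealp[Theorem 2.10]{CFR}}]\label{main}
There is a deterministic learner which identifies each target $B\in\mc C$ using at most $2\Ldim(\mc C)$ queries from $\mc C$ in expectation.
\end{thm}
\begin{proof}
We use the algorithm above and induct on $d=\Ldim(\mc C)$. If $d=0$, it makes no query. Otherwise, every wrong query $A$ in the first pass precedes $B$ in the list. So $\mu(A)\le\mu(B)$, that is,
\[
\mu(A\setminus B)\le\mu(B\setminus A),
\]
and the counterexample lies in $B$ with probability at least $1/2$. Thus each query ends the pass with probability at least $1/2$, whatever the earlier answers, and the pass has expected length at most $2$. If it ends with a point $x\in B$, then $B\in\mc C_{x=1}$ and $\Ldim(\mc C_{x=1})\le d-1$. By induction, the expected number of further queries is at most $2(d-1)$.
\end{proof}

This completes the proof of the main theorem.

\subsection{The query graph and the max-min algorithm}

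\citet{CFR} establish the bound for a specific learner, and we now cover that learner too. For distinct $A,B\in\mc C$, their \emph{thicket query graph} has an edge from $A$ to $B$ of weight
\[
w(A,B)=\E\big[\Ldim(\mc C)-\Ldim(\mc C_{x=B(x)})\big],
\]
where $x$ is a random counterexample from $A\sd B$ and $B(x)$ is its label in $B$. The \emph{query rank} of $A$ is $\min_{B\ne A}w(A,B)$. A directed cycle is \emph{deficient} if all its weights are at most $1/2$ and one is smaller. The \emph{max-min algorithm} keeps the class of concepts consistent with the answers so far. While this class has at least two members, it queries one of largest query rank within it.

\begin{thm}[{\citealp[Theorems 2.7, 2.9 and 2.10]{CFR}}]
Let $|\mc C|\ge2$. The graph has no deficient cycle, some concept has query rank at least $1/2$, and for each target the max-min algorithm makes at most $2\Ldim(\mc C)$ queries in expectation.
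\end{thm}
\begin{proof}
Flipping preserves $w$, so let $\mc C$ be normal. Every counterexample in $B$ lowers the dimension, and hence
\[
w(A,B)\ \ge\ \frac{\mu(B\setminus A)}{\mu(A\sd B)}\ =\ \frac12+\frac{\mu(B)-\mu(A)}{2\mu(A\sd B)}.
\]
Around a deficient cycle the measure would never increase and would at some step decrease, which is impossible. The same inequality shows that a lightest concept has query rank at least $1/2$.

Let $T$ be the number of queries made by the max-min algorithm. Let $D_t$ be the drop in the dimension of the consistent class at query $t$, with $D_t=0$ for $t>T$. Given the past, a wrong query has expected drop at least $1/2$, by the rank bound applied to the current class. A correct query leaves one concept, so its drop is at least $1$. Therefore
\[
\Ldim(\mc C)\ \ge\ \sum_{t\ge1}\E D_t\ \ge\ \frac12\sum_{t\ge1}\Pr(T\ge t)\ =\ \frac12\,\E T.\qedhere
\]
\end{proof}

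\section{Countable classes with random targets}\label{countable}

An infinite class may have no lightest member. The intervals $(\frac1{n+1},\frac1n)$ under Lebesgue measure are an example. They form a normal class of dimension one, and \citet{CFR} observe that no bound holds for all of these targets at once. Their Theorem 3.1 instead draws the target from a known distribution $\tau$ on a countable class of dimension $d$, and bounds the expected number of queries by $\tilde O(d)$.

In that setting we keep the passes and change only the choice of query. The averaging step below is the symmetry argument of \citet{BLMMN}, applied to the posterior distribution of the target. \citet{Bhatia} earlier drew queries from the posterior for finite classes. Apart from finiteness, the conventions of Section~\ref{finite} remain in force.

\begin{thm}\label{prior}
Let $\mc C$ be countable, with $\Ldim(\mc C)=d<\infty$, and let the target be drawn from $\tau$. There is a deterministic learner whose expected number of queries, over the target and the counterexamples, is at most $2d$.
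\end{thm}
\begin{proof}
As before, a pass begins by making the current class $\mc D$ normal.\footnote{The set flipped in Lemma~\ref{flip} is measurable. It is the union of the sets $\bigcap\mc W$ over the countably many finite $\mc W\subseteq\mc D$ with $\Ldim(\mc W)=\Ldim(\mc D)$. This description also shows that it depends measurably on the earlier answers.} It ends with \emph{yes} or with a point $x$ of the target, and in the latter case $\mc D$ is replaced by $\mc D_{x=1}$. After at most $d$ passes the target is known. It therefore suffices to choose each query so that, given the earlier answers, it ends the pass with probability at least $1/2$.

Let $p(A,B)$ be the probability that the query $A$ ends the pass when the target is $B$. Then $p(A,A)=1$. For $A\ne B$ we have $p(A,B)+p(B,A)=1$, since a point of $A\sd B$ lies in exactly one of the two sets. If $\pi$ is the conditional distribution of the target given the earlier answers, it follows that
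\[
\sum_{A\in\mc D}\pi(A)\sum_{B\in\mc D}\pi(B)\,p(A,B)\ \ge\ \frac12 .
\]
So the inner sum is at least $1/2$ for some $A$. Query the first such $A$ in a fixed enumeration of the concepts.
\end{proof}

The constant $2$ cannot be lowered in Theorem~\ref{main} or in Theorem~\ref{prior}. To see this, take the $d$-element subsets of an $n$-element set, where $n\ge2d$. This class shatters $d$ points, and $d$ positive examples determine a concept, so its Littlestone dimension is $d$.

\begin{prop}
Fix $d\ge1$. For this class, with $\mu$ and $\tau$ uniform, every learner needs at least $2d-o(1)$ queries in expectation as $n\to\infty$.
\end{prop}
\begin{proof}
By fixing its random choices, we may assume that the learner is deterministic. All concepts have the same size, so the teacher may toss a fair coin at each query and give a positive counterexample on heads and a negative one on tails, unless the query is correct. Let $H$ be the time of the $d$th head, so that $\E H=2d$.

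Fix $m$. A query can be answered by \emph{yes}, by one of $d$ negative points, or by one of at most $n$ positive points. So only $O_{d,m}(n^{d-1})$ answer sequences have length at most $m$ and fewer than $d$ positive points. Each of them leads the learner to name at most one of the $\binom nd$ targets. For every other target, the learner makes at least $\min(H,m)$ queries. The expected number of queries is thus at least $(1-O_{d,m}(1/n))\,\E\min(H,m)$. Let $n$ and then $m$ tend to infinity.
\end{proof}

\section{Compression schemes and normal classes}\label{compression}

Now let $\mc C$ be any nonempty class on any set $X$. A \emph{sample} is the restriction of a concept, viewed as a function, to a nonempty finite set $S\subseteq X$. We use the same definition as \citet{CFR}, who follow \citet{JL}.

\begin{defn}
A \emph{$d$-compression} of $\mc C$ consists of a map $\kappa$ from samples to $X^d$ and finitely many \emph{reconstruction functions} $\rho:X^d\to2^X$. For every sample $f$ with domain $S$, we require that $\kappa(f)\in S^d$ and that $\rho(\kappa(f))$ agree with $f$ on $S$ for at least one $\rho$.
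\end{defn}

\citet{JL} showed that every class of finite Littlestone dimension has such a scheme for some $d$. \citet[Theorem 4.4]{CFR} take $d=\Ldim(\mc C)$ with $d+1$ reconstruction functions, improving a bound of $2^d$ which they attribute to Laskowski. Their choice of function records how many of the stored points are positive. In a normal class only positive points need to be stored, so this count is unnecessary.

The underlying ideas are known. Compressing a sample to the mistakes of an online learner appears in \citet{FW}, and \citet{BPS} use the fact that the positions of the mistakes determine the labels. We record what these ideas give for the definition above.

\begin{thm}
A class of Littlestone dimension $d<\infty$ has a $d$-compression with $\min(2,d+1)$ reconstruction functions, and none with fewer.
\end{thm}
\begin{proof}
We first construct a map $\sigma_{\mc C}$ from finite tuples to subsets of $X$ with the following property. For every $B\in\mc C$ and every finite, possibly empty, $S\subseteq X$, there is a tuple $\bar s$ of at most $d$ distinct points of $S$ such that $\sigma_{\mc C}(\bar s)$ agrees with $B$ on $S$.

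We induct on $d$. Since the values of $\sigma_{\mc C}$ can be flipped back, we may assume that $\mc C$ is normal. Send the empty tuple to $\emptyset$, and put
\[
\sigma_{\mc C}(x,\bar y)=\{x\}\cup\sigma_{\mc C_{x=1}}(\bar y)
\]
whenever $\mc C_{x=1}$ is nonempty. The other values are arbitrary. If $B\cap S=\emptyset$, the empty tuple works. This covers $d=0$, where normality forces $\mc C=\{\emptyset\}$. Otherwise choose $x\in B\cap S$, and obtain $\bar y$ by applying the induction hypothesis to $\mc C_{x=1}$, $B$ and $S\setminus\{x\}$.

It remains to make the length exactly $d$. If $\bar s$ is nonempty, let $\kappa$ pad it by repeating its last entry. The function $\rho_1$ deletes the repetitions and applies $\sigma_{\mc C}$. If $\bar s$ is empty, let $\kappa$ return any element of $S^d$. The function $\rho_0$ ignores its input and returns the value of $\sigma_{\mc C}$ on the empty tuple. When $d=0$, only $\rho_0$ is needed.

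Finally, if $d\ge1$, some point $x$ receives both labels from $\mc C$. The two samples with domain $\{x\}$ must both be compressed to $(x,\dots,x)$, so one reconstruction function is not enough.
\end{proof}

\end{document}
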